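# OPTIMAL SHAPE AND NON-HOMOGENEITY OF A COLUMN IN THREE-DIMENSIONAL ELASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract**—The strongest column of given length, volume and mean Young's modulus is sought among three-dimensional, nonlinearly elastic bodies, in the slender limit and under an energy criterion of stability. The column is elastically clamped at one end, free at the other, and carries an arbitrary compressive dead load. Its area and modulus may vary along the axis in any measurable way, while Poisson's ratio $\nu$ is constant. For circular sections the optimum of rod theory is proved to be the true optimum when $-0.32\le\nu\le1/3$ and, for homogeneous columns, when $-1/2\le\nu\le0.44$. Corresponding ranges are obtained for all convex sections with at least threefold rotational symmetry. A restriction on $\nu$ is necessary. If no pointwise bounds are imposed, finely ribbed circular columns exceed the optimum of rod theory whenever $7\nu^2-2\nu^3>1$, in particular for $\nu\ge0.402$. Homogeneous ribbed columns exceed the homogeneous optimum for $\nu\le-0.82$.

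## 1. INTRODUCTION

This paper asks whether the optimal column of rod theory is really the strongest elastic body of its kind. Adali[1] found the distributions of area $A$ and Young's modulus $E$ which maximize the buckling load of a non-uniformly compressed column when $\int A$ and $\int E$ are prescribed, and he expressed the result as an isoperimetric inequality. For similar sections his analysis takes the bending stiffness to be proportional to $EA^2$. This formula is justified when $A$ and $E$ change little over a distance of one diameter. Nothing in the constraints, however, excludes grooves, flanges or thin stiff layers.

Mathematically, the question is whether optimization commutes with passage to the slender limit. We show that the answer depends on Poisson's ratio, which does not appear in the rod problem at all. In an explicit range of $\nu$, which for circular sections includes steel, no variation of area and modulus on any scale improves on rod theory. In another explicit range the isoperimetric inequality for circular columns is false in three dimensions. For $0.402\le\nu\le0.44$ it is the simultaneous design proposed in [1] that causes the failure: rod theory gives the right optimum for the shape alone and for the modulus alone, but not for both together when they are free of pointwise bounds.

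The search for the strongest solid of revolution goes back to Lagrange[2] and Clausen[3]. The proofs of optimality and existence in [1, 4–7] are set within rod theory, and recent work on the distribution of materials in rods[8, 9] also optimizes after the dimension has been reduced. Rod theory was derived from nonlinear elasticity by Mora and Müller[10], and for rapidly varying materials by Neukamm[11] and by Marohnić and Velčić[12]. These derivations concern a fixed cross section and moduli of bounded contrast, so they give no estimate that is uniform over all designs. For plates, fine ribs are known to alter the optimization problem[13, 14]. It is also known that restraint of lateral contraction stiffens bonded rubber layers[15], and that laminates of materials with different Poisson's ratios can have a Young's modulus above the arithmetic mean[16]. Our ribbed columns use this restraint with a single Poisson's ratio. We know of no earlier proof or disproof of the optimality of the classical columns among three-dimensional bodies of unrestricted profile.

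Section 2 states the problems. Section 3 gives sufficient conditions for the optimum of rod theory to be the true one. The main new tool is a bending deformation with a truncated lateral contraction, which can be imposed on every profile. Section 4 constructs the stronger columns and states the resulting isoperimetric inequality.

## 2. FORMULATION OF THE PROBLEM

Let $\omega\subset\mathbb R^2$ be a bounded open convex set, invariant under a rotation of order at least three about the origin. Then $\int_\omega\eta\,d\eta=0$ and $\int_\omega\eta\otimes\eta\,d\eta=jI_2$ for some $j>0$. We denote the coordinate vectors by $i_1,i_2,i_3$ and regard $2\times2$ matrices as $3\times3$ matrices by adding zeros.

*Definition.* Given $0\le a_{\min}\le1\le a_{\max}\le\infty$ and $0\le e_{\min}\le1\le e_{\max}\le\infty$, the class $\mathscr D$ of admissible designs consists of all pairs of Borel functions $a,e:[0,1]\to(0,\infty)$ with
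$$\int_0^1a\,dx=\int_0^1e\,dx=1,\qquad a_{\min}\le a\le a_{\max},\qquad e_{\min}\le e\le e_{\max}.\tag{2.1}$$
A *step design* is constant on each member of a finite partition of $[0,1]$ into intervals of positive length.

The column of slenderness $\varepsilon$ occupies
$$\Omega=\{(y,x):0\le x\le1,\ y\in\varepsilon\sqrt{a(x)}\,\omega\}.$$
Its stored energy density is $j^{-1}e(x)w(\nabla u)$. The Borel function $w$, with values in $[0,\infty]$, is frame indifferent, is bounded below by a positive multiple of $\operatorname{dist}^2(\cdot,SO(3))$, and satisfies $w(I+G)=\frac12Q(G)+o(|G|^2)$. Here $Q$ is the isotropic form with unit Young's modulus and Poisson's ratio $\nu\in(-1,\frac12)$. It and its dual are
$$Q(G)=\frac1{1+\nu}\Big(|\operatorname{sym}G|^2+\frac{\nu(\operatorname{tr}G)^2}{1-2\nu}\Big),\qquad Q^*(\Sigma)=(1+\nu)|\Sigma|^2-\nu(\operatorname{tr}\Sigma)^2.\tag{2.2}$$

Deformations $u$ are restrictions to $\Omega$ of locally Lipschitz maps $\mathbb R^2\times[0,1]\to\mathbb R^3$. As in [10–12], self-contact is ignored. The base is bonded to a rigid plate held by a spring of flexibility $\beta\ge0$, so that $u(y,0)=R_b(y,0)$ there, with $R_b\in SO(3)$.

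The total load $\varepsilon^4\lambda$ is distributed along the axis according to a probability measure $q$ on $(0,1]$, and uniformly over each section. We put $N(x)=q((x,1])$. With $\bar u(x)$ denoting the mean of $u$ over the section at $x$, the potential energy is
$$J_\varepsilon(u)=\frac1j\int_\Omega e\,w(\nabla u)+\frac{\varepsilon^4}{4\beta}|R_b-I|^2-\varepsilon^4\lambda\int(x-\bar u_3(x))\,dq(x).\tag{2.3}$$
When $\beta=0$, a term divided by $\beta$ is omitted and its numerator is required to vanish.

The undeformed state has zero energy, and buckling with a finite amplitude releases an energy of order $\varepsilon^4$. This leads to the following criterion; compare [17].

*Definition.* A family $(a_\varepsilon,e_\varepsilon)$ *carries* the load $\lambda\ge0$ if $\varepsilon^{-4}\inf_uJ_\varepsilon\to0$ as $\varepsilon\to0$. The supremum of the loads carried by families in $\mathscr D$ is denoted by $\Lambda^*$.

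In rod theory a column of stiffness $B(x)$ has the buckling load
$$\lambda(B)=\inf_\theta\frac{\int_0^1B\theta'^2dx+\theta(0)^2/\beta}{\int_0^1N\theta^2dx},\tag{2.4}$$
where $\theta$ is absolutely continuous. The optimum studied in [1], with exponent $n=2$, is
$$\lambda^*=\sup_{(a,e)\in\mathscr D}\lambda(ea^2).$$
It does not depend on $\nu$ or $\omega$.

*Problem I.* Decide whether $\Lambda^*=\lambda^*$ for homogeneous columns, that is, when $e_{\min}=e_{\max}=1$.

*Problem II.* Decide whether $\Lambda^*=\lambda^*$ when both $a$ and $e$ are design variables.

We shall need three facts about rods. First, let $1/B$ be bounded. Then $1/\lambda(B)$ is the squared norm of the operator $(b,p)\mapsto\sqrt\beta\,b+\int_0^xB^{-1/2}p$ from $\mathbb R\times L^2$ to $L^2(N\,dx)$. Passing to the adjoint gives
$$\frac1{\lambda(B)}=\sup\Big\{\int_0^1\frac{M^2}Bdx+\beta M(0)^2:\ M(x)=\int_x^1Ng,\ \int_0^1Ng^2\le1\Big\}.\tag{2.5}$$
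These moments satisfy $|M|\le1$ and $|M(x)-M(x')|\le|x-x'|^{1/2}$.

Second, divide $[0,1]$ into $n$ equal intervals. For $(a,e)\in\mathscr D$ and $0<h<1$, define on each interval
$$a_0=h+(1-h)\operatorname{mean}a,\qquad e_0=h+(1-h)\operatorname{mean}e.\tag{2.6}$$
This is a step design in $\mathscr D$ with $h\le a_0,e_0\le n$. As $n\to\infty$, $e_0a_0^2$ converges almost everywhere to a limit not less than $(1-h)^3ea^2$. The operator above depends continuously on $B^{-1/2}\in L^2$, so $\lim_n\lambda(e_0a_0^2)\ge(1-h)^3\lambda(ea^2)$. Hence $\lambda^*$ is also the supremum over step designs.

Third, Hölder's inequality and (2.1) give $\int_0^ldx/(ea^2)\ge l^4$. Since $M^2\ge M(0)^2/4$ on $[0,M(0)^2/4]$, the moments in (2.5) satisfy
$$\int_0^1\frac{M^2}{ea^2}dx\ge\big(M(0)^2/4\big)^5.\tag{2.7}$$
In particular $0<\lambda^*<\infty$.

## 3. OPTIMALITY CONDITIONS

With $\mathbf n$ the outer normal of $\omega$, set
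$$\sigma=\frac{\oint_{\partial\omega}|\eta|^4(\eta\cdot\mathbf n)^{-1}ds}{\oint_{\partial\omega}|\eta|^2(\eta\cdot\mathbf n)\,ds}\ge1,$$
$$\alpha=\frac{2\nu^2}{(1+\nu)(1-2\nu)},\qquad\gamma=\frac\alpha{1+\alpha}=\frac{2\nu^2}{1-\nu},\qquad\mu=\sigma(3-4\nu)\alpha.\tag{3.1}$$

**Theorem 3.1.** Suppose that one of the following holds:

(A) $\mu\le5/6$;

(B) $\mu\le3$ and $e_{\min}=e_{\max}=1$;

(C) $a_{\min}=a_{\max}=1$.

Then $\Lambda^*=\lambda^*$ for every load distribution $q$, every $\beta\ge0$ and every choice of the remaining bounds in (2.1).

We first prove $\Lambda^*\le\lambda^*$. Saint-Venant's lateral displacement in pure bending is
$$v_0(\eta)=-\tfrac\nu2(\eta_1^2-\eta_2^2,\ 2\eta_1\eta_2),\qquad\operatorname{sym}\nabla v_0=-\nu\eta_1I_2.$$
The curvature of the axis can follow a rough design, but the amplitude of $v_0$ cannot, because its derivative is a shear strain. A slowly varying amplitude, on the other hand, stores too much energy in wide flanges. We therefore truncate $v_0$ outside a reference section.

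Let $\rho$ be the gauge of $\omega$, so that $\omega=\{\rho<1\}$. For $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$, put
$$\Phi(\tau)=\int_0^\tau\chi,\quad\phi(\tau)=\frac{\Phi(\tau)}\tau,\quad U(\tau)=\int_0^\tau\chi^2-\frac{\Phi(\tau)^2}\tau,\quad v=\phi(\rho^4)v_0.\tag{3.2}$$

**Lemma 3.2.** For $a>0$ and real $k$,
$$W(a,k):=\frac1j\int_{\sqrt a\,\omega}Q(\nabla v+k\eta_1\,i_3\otimes i_3)\,d\eta=a^2k^2+\alpha a^2\big(k-\phi(a^2)\big)^2+\mu U(a^2).\tag{3.3}$$

*Proof.* Write $\tau=\rho^4$ and $T=4\operatorname{sym}(v_0\otimes\nabla\rho)/\rho$. Since $\tau\phi'=\chi-\phi$, the symmetric part of the argument of $Q$ is
$$k\eta_1\operatorname{diag}(-\nu,-\nu,1)+\big[\nu(k-\phi)\eta_1I_2+(\chi-\phi)T\big].$$
The first term produces a uniaxial stress and is therefore $Q$-orthogonal to the bracket. The integrand is thus
$$k^2\eta_1^2+\alpha(k-\phi)^2\eta_1^2+\frac{2\nu(k-\phi)(\chi-\phi)}{(1+\nu)(1-2\nu)}\,\eta_1\operatorname{tr}T+(\chi-\phi)^2Q(T).$$

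If $p$ is homogeneous of degree two, then
$$\int_{\sqrt a\,\omega}F(\rho^4)p=\int_\omega p\cdot\int_0^{a^2}F\,d\tau,\qquad4\int_\omega p=\oint_{\partial\omega}p\,(\eta\cdot\mathbf n)\,ds.$$
Also $\nabla\rho=\mathbf n/(\eta\cdot\mathbf n)$ on $\partial\omega$. Hence
$$\int_\omega\eta_1\operatorname{tr}T=\oint\eta_1v_0\cdot\mathbf n\,ds=\int_\omega\operatorname{div}(\eta_1v_0)=-2\nu j,$$
$$\int_\omega Q(T)=\frac2{1+\nu}\oint\Big(|v_0|^2+\frac{(v_0\cdot\mathbf n)^2}{1-2\nu}\Big)\frac{ds}{\eta\cdot\mathbf n}=\mu j.$$
For the last equality we use complex notation, in which $|v_0|^2=\nu^2|\eta|^4/4$ and $(v_0\cdot\mathbf n)^2=\nu^2(|\eta|^4+\operatorname{Re}(\eta^4\bar{\mathbf n}^2))/8$. The real part integrates to zero by rotational symmetry, and $8j=\oint|\eta|^2(\eta\cdot\mathbf n)\,ds$.

Consequently
$$W=a^2k^2+\int_0^{a^2}\big[\alpha(k-\chi)^2+(\mu-\alpha)(\chi-\phi)^2\big]d\tau.$$
Now (3.3) follows from $U'=(\chi-\phi)^2$ and $\int_0^\tau(k-\chi)^2=\tau(k-\phi(\tau))^2+U(\tau)$. ∎

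The right side of the next inequality is the tangent plane to the rod compliance $1/(ea^2)$ at $(1,1)$.

**Lemma 3.3.** In each case of Theorem 3.1 there are a function $\chi$ and a Borel function $k(a)\ge0$ such that $(1+a)k(a)$ is bounded, $v$ and $\nabla v$ belong to $L^2\cap L^\infty(\mathbb R^2)$, and
$$2k(a)-e\,W(a,k(a))\ge4-2a-e.\tag{3.4}$$
Here $a,e>0$ are arbitrary in case (A), $e=1$ in case (B), and $a=1$ in case (C).

*Proof.* Both choices of $\chi$ below give $v=O(|\eta|^{-2})$ and $\nabla v=O(|\eta|^{-3})$ at infinity.

*Case (A).* Take $\chi=\tau^{-3}$ for $\tau>1$ and $k=\max(2-a,0)$. It suffices to show that $W\le1$. The number $(3-4\nu)\alpha=\alpha+4\nu^2/(1+\nu)$ increases with $|\nu|$ on either side of zero and equals $5/6$ at $\nu=1/3$. Hence $\nu\le1/3$ and $\alpha\le\mu/(3-4\nu)\le1/2$. As $U\ge0$, we may put $\alpha=1/2$ and $\mu=5/6$ in (3.3).

For $a\le1$ we have $1-W=(1-a)^2[1+a(2-a)-a^2/2]\ge0$. For $a\ge2$ we have $k=0$ and $W\le\frac56\int_0^\infty\chi^2=1$.

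For $a=1+s$ with $0\le s\le1$, we insert $\Phi(a^2)=(3-a^{-4})/2$ and $\int_0^{a^2}\chi^2=(6-a^{-10})/5$ to obtain
$$\begin{aligned}4a^{10}(1-W)&=2(2-a)(3a^{10}-a^6)+3a^8-2a^4+1-6a^{12}(2-a)^2\\&=s^2\big(6+32s^2+306s^3+832s^4+1070s^5+543s^6\\&\qquad\quad-342s^7-780s^8-606s^9-258s^{10}-60s^{11}-6s^{12}\big).\end{aligned}$$
The bracket is at least $(2789-2052)s^6\ge0$.

*Case (B).* Here $\alpha\le\mu\le3$, so $\gamma\le3/4$. Take $\chi=\tau^{-1/2}$ for $1<\tau\le400$ and $\chi=0$ beyond. For $a<1/2$ take $k=2$. Then $2k-W\ge4-7a^2\ge3-2a$.

For $a\ge1/2$ take $k=(1-\gamma)a^{-2}+\gamma\phi(a^2)$, which maximizes $2k-W$. Then (3.4) becomes
$$\gamma\big(\Phi(a^2)-1\big)^2+\mu a^2U(a^2)\le(a-1)^2(2a+1).\tag{3.5}$$
For $a\le1$ this follows from $\frac34(a+1)^2\le2a+1$.

For $a=1+s\in[1,20]$ we have $\Phi(a^2)=2a-1$ and $a^2U(a^2)=2a^2\log a-3a^2+4a-1$. The last function and its derivative vanish at $a=1$, and its second derivative is $4\log a\le4s$. It is therefore at most $2s^3/3$. The left side of (3.5) is then at most $3s^2+2s^3$, which is the right side.

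For $a\ge20$ we have $U\le1+2\log20<7$. The left side is at most $3(a-1)^2+21a^2$, and (3.5) follows from $21a^2\le2(a-1)^3$.

*Case (C).* The choices made in case (A) give $k(1)=W(1,1)=1$ for every $\nu$. ∎

We can now make every admissible body buckle, uniformly in the design.

**Theorem 3.4.** Assume (A), (B) or (C), and let $\lambda>\lambda^*$. There are $c_0,\varepsilon_0>0$ such that $\inf J_\varepsilon\le-c_0\varepsilon^4$ for all $\varepsilon<\varepsilon_0$ and all $(a,e)\in\mathscr D$.

*Proof.* Let $h<1/8$. Define $(a_0,e_0)$ by (2.6) and put $B_0=e_0a_0^2\ge h^3$. Note that $e/e_0=1$ in case (B) and $a/a_0=1$ in case (C). Since $\lambda(B_0)\le\lambda^*$, there are $g$ and $M$ as in (2.5) with
$$\int_0^1M^2/B_0\,dx+\beta M(0)^2\ge1/\lambda^*-h.\tag{3.6}$$

On each of the $n$ intervals let $M_0$ be the value of $M$ at the left end, so that $|M-M_0|\le n^{-1/2}$. Fix a Lipschitz function $\zeta$, with $0\le\zeta\le1$, which vanishes at the points $i/n$ and has mean $1-h$ on each interval. Define
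$$\kappa=\frac{\zeta M_0}{B_0},\quad K=k(a/a_0),\quad\theta(x)=\beta M(0)+\int_0^x\kappa K,\quad\mathscr W=\kappa^2ea_0^2\,W(a/a_0,K).$$
By (3.4) and $\zeta^2\le\zeta$,
$$2M_0\theta'-\mathscr W\ge\zeta\,\frac{M_0^2}{B_0}\Big(4-\frac{2a}{a_0}-\frac e{e_0}\Big).$$

On each interval $M_0^2/B_0$ is constant, and $a/a_0$ and $e/e_0$ have means at most $1/(1-h)$. Moreover $4(1-h)-3/(1-h)\ge1-8h$ and $|\theta'|\le Ch^{-3}$. Therefore
$$\int_0^1(2M\theta'-\mathscr W)\,dx\ge(1-8h)\int_0^1\frac{M^2}{B_0}dx-Ch^{-3}n^{-1/2}.$$
Integration by parts gives
$$\lambda\int N\theta^2\ge2\int Ng\theta-\frac1\lambda=2\beta M(0)^2+2\int M\theta'-\frac1\lambda.$$
Combining these inequalities with (3.6), we find
$$\int\mathscr W+\beta M(0)^2-\lambda\int N\theta^2\le\frac1\lambda-(1-8h)\Big(\frac1{\lambda^*}-h\Big)+Ch^{-3}n^{-1/2}=:-c_1.\tag{3.7}$$
We fix $h$, and then $n$, so that $c_1>0$. These choices, and all constants below, are independent of the design.

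For $0<\delta\le1$ let $R(x)$ be the rotation through the angle $\delta\theta(x)$ that turns $i_1$ towards $i_3$. Put
$$Y(\eta,x)=\kappa\,a_0\,v(\eta/\sqrt{a_0}),\qquad u(y,x)=\int_0^xRi_3+R(x)\big(y+\delta\varepsilon^2Y(y/\varepsilon,x),\,0\big).$$
The function $\kappa$ is Lipschitz and vanishes at $x=0$ and at the jumps of $a_0$. Hence $u$ is an admissible deformation, with $R_b=R(0)$. With $\eta=y/\varepsilon$,
$$R^T\nabla u=I+\delta\varepsilon(G_0+\varepsilon G_1),$$
$$G_0=\nabla_\eta Y+\theta'\eta_1\,i_3\otimes i_3,\qquad G_1=(\partial_xY,\ \delta\theta'Y_1)\otimes i_3.$$
By Lemma 3.3, $G_0$ and $G_1$ are bounded in $L^\infty$ and in $L^2$ on $\sqrt{a(x)}\,\omega$, however large $a(x)$ may be. Since $\int e=1$, the expansion of $w$ and Lemma 3.2 give
$$\frac1j\int_\Omega e\,w(\nabla u)=\tfrac12\delta^2\varepsilon^4\Big(\int_0^1\mathscr W\,dx+o(1)\Big)$$
as $\varepsilon\to0$, uniformly in the design.

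The spring energy is at most $\frac12\delta^2\varepsilon^4\beta M(0)^2$. By rotational symmetry $Y$ has zero mean on each section, so $\bar u=\int_0^xRi_3$ and
$$\int(x-\bar u_3)\,dq=\int N(1-\cos\delta\theta)\,dx\ge\tfrac12\delta^2\int N\theta^2dx-C\delta^4.$$
By (3.7), $\varepsilon^{-4}J_\varepsilon(u)\le\frac12\delta^2(-c_1+o(1))+C\delta^4$. It remains to fix $\delta$ small and then $\varepsilon_0$ small. ∎

We turn to lower bounds. The argument follows the compactness method of [10, 11], with stress fields replacing a cell formula so that it also applies to ribbed bodies. It rests on the following theorem of Friesecke, James and Müller[18, 19].

**Theorem 3.5.** For a bounded Lipschitz domain $Z\subset\mathbb R^3$ and $u\in H^1(Z;\mathbb R^3)$ there is $R\in SO(3)$ with
$$\int_Z|\nabla u-R|^2\le C\int_Z\operatorname{dist}^2(\nabla u,SO(3)).$$
The constant is independent of $u$, is unchanged by dilations, and can be chosen uniformly for uniformly bi-Lipschitz equivalent domains.

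*Definition.* A *cell* is a pair of positive step functions $\hat a(\xi),\hat e(\xi)$ with a common period $p$. It is *normalized* if both have mean 1. It has *compliance at most $c$* if, for every $m\in\mathbb R^2$, there is a bounded symmetric field $\Sigma^m(\eta,\xi)$, of period $p$ in $\xi$ and zero for $\eta\notin\sqrt{\hat a(\xi)}\,\omega$, such that $\operatorname{div}\Sigma^m=0$ in $\mathbb R^3$,
$$\int\Sigma^mi_3\,d\eta=0,\quad\int\eta\,\Sigma^m_{33}\,d\eta=m,\quad\int(\eta_1\Sigma^m_{23}-\eta_2\Sigma^m_{13})\,d\eta=0\tag{3.8}$$
for almost every $\xi$, and
$$\frac jp\int_0^p\!\!\int\frac{Q^*(\Sigma^m)}{\hat e}\,d\eta\,d\xi\le c|m|^2.\tag{3.9}$$

A normalized cell is *inserted* into a step design as follows. On a step that starts at $x_i$ and has values $a_i,e_i$, we put $a_\varepsilon=a_i\hat a(\xi)$ and $e_\varepsilon=e_i\hat e(\xi)$, where $\xi=(x-x_i)/(\varepsilon\sqrt{a_i})$. We do this over a whole number of periods and leave unchanged an end piece between one and two periods long. The integrals in (2.1) are preserved.

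**Theorem 3.6.** If a normalized cell of compliance at most $c$ is inserted into a step design $(a,e)$, the resulting family carries every load $\lambda\le\lambda(B)$, where $B=ea^2/c$.

*Proof.* Consider deformations $u=u_\varepsilon$ with $J_\varepsilon(u)\le0$, along a sequence $\varepsilon\to0$. It suffices to show that $\liminf\varepsilon^{-4}J_\varepsilon(u)\ge0$ along some subsequence. Put $D=\int_\Omega\operatorname{dist}^2(\nabla u,SO(3))$.

The body is a stack of prisms whose heights and widths are comparable with $\varepsilon$. It contains a core $c_2\varepsilon\omega\times[0,1]$ with $c_2>0$ fixed. Theorem 3.5 gives a rotation $R_l$ for the $l$th prism. Applied to the core of two consecutive prisms, it bounds $\varepsilon^3|R_{l+1}-R_l|^2$ by a constant times their contribution to $D$. Geodesic interpolation then gives a Lipschitz map $R:[0,1]\to SO(3)$ with
$$\int_\Omega|\nabla u-R|^2+\varepsilon^4\int_0^1|R'|^2+\varepsilon^3|R(0)-R_b|^2\le CD.\tag{3.10}$$
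The last term is estimated by the trace and Poincaré inequalities on the lowest prism.

Let $\tilde u(x)$ be the mean of $u$ over the section of the core. The same inequalities on each prism give $|\bar u-\tilde u|\le C\varepsilon^{-1/2}D^{1/2}$. Integration of $\partial_xu$ over the core then yields
$$\Big|\bar u(x)-\int_0^xRi_3\Big|\le C\varepsilon^{-1}D^{1/2}\quad\text{for all }x.\tag{3.11}$$
From $J_\varepsilon\le0$ we obtain $D\le C\varepsilon^4(1+\varepsilon^{-1}D^{1/2})$. Hence $D$ and the stored energy are $O(\varepsilon^4)$.

Along a subsequence, $R\to R_*$ uniformly and weakly in $H^1$, and $R_b\to R_*(0)$. We may also assume that $2\varepsilon^{-4}$ times the stored energy per unit length converges weakly to a measure $\Pi$ on $[0,1]$. Put $t=R_*i_3$, and let $\kappa\in L^2(0,1;\mathbb R^2)$ consist of the $(3,1)$ and $(3,2)$ entries of $R_*^TR_*'$. Then $|\kappa|=|t'|$.

Fix $m\in\mathbb R^2$ and a smooth $\zeta\ge0$ with compact support inside the $i$th step. Put
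$$\Sigma=a_i^{-3/2}\Sigma^m\Big(\frac y{\varepsilon\sqrt{a_i}},\xi\Big),\qquad G=\frac{R^T\nabla u-I}\varepsilon,\qquad r=u-\tilde u-R(y,0).$$
Then $\int_\Omega|G|^2\le C\varepsilon^2$, and Poincaré's inequality on the sections gives $\|r\|_{L^2(\Omega)}\le C\varepsilon^3$. We test $\operatorname{div}\Sigma=0$ with $\zeta R^Tr$. Since the resultant force on each section vanishes, this gives
$$0=\varepsilon\int_\Omega\zeta\,\Sigma:G-\int_\Omega\zeta\,\Sigma i_3\cdot R^TR'(y,0)+\int_\Omega\Sigma i_3\cdot(\zeta R^T)'r.$$
The last integral is $O(\varepsilon^4)$ by the Cauchy–Schwarz inequality. Evaluating the second by (3.8), we find
$$\varepsilon^{-2}\int_\Omega\zeta\,\Sigma:G\to\int_0^1\zeta\,m\cdot\kappa\,dx.\tag{3.12}$$

The set where $|G|>\varepsilon^{-1/2}$ has volume $O(\varepsilon^3)$ and contributes $O(\varepsilon^{1/2})$ to the left side of (3.12). Outside this set,
$$\frac{2e_\varepsilon w(\nabla u)}{j\varepsilon^2}\ge\frac{e_\varepsilon}jQ(G)-o(1)|G|^2\ge2\Sigma:G-\frac j{e_\varepsilon}Q^*(\Sigma)-o(1)|G|^2.$$
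By periodicity, (3.9) and (3.12),
$$\int\zeta\,d\Pi\ge\int\zeta\,(2m\cdot\kappa-|m|^2/B)\,dx.$$
Letting $\zeta$ vary and $m$ run through a countable dense set, we conclude that $\Pi\ge B|t'|^2dx$.

By (3.11), $\int(x-\bar u_3)\,dq$ tends to $\int N(1-t_3)=\frac12\int N|t-i_3|^2$. Also $|R_b-I|^2\ge2|R_bi_3-i_3|^2$. Therefore
$$\liminf2\varepsilon^{-4}J_\varepsilon\ge\int B|t'|^2+\frac{|t(0)-i_3|^2}\beta-\lambda\int N|t-i_3|^2.$$
The right side is non-negative by (2.4), applied to the components of $t-i_3$. ∎

*Proof of Theorem 3.1.* Theorem 3.4 gives $\Lambda^*\le\lambda^*$. The uniform cell $\hat a=\hat e=1$ has compliance at most 1, as the field $\Sigma^m=j^{-1}(m\cdot\eta)\,i_3\otimes i_3$ on $\omega\times\mathbb R$ shows. By Theorem 3.6 every step design in $\mathscr D$ carries $\lambda(ea^2)$. Hence $\Lambda^*\ge\lambda^*$. ∎

## 4. RIBBED COLUMNS AND DISCUSSION

**Theorem 4.1.** Let $\omega$ be the unit disc, let $a_{\min}=0$ and $a_{\max}=\infty$, and let $q$ and $\beta\ge0$ be arbitrary.

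(i) If $e_{\min}=0$, $e_{\max}=\infty$ and $7\nu^2-2\nu^3>1$, then $\Lambda^*>\lambda^*$. For $\beta=0$, moreover, $\liminf_{\nu\to1/2}\Lambda^*/\lambda^*\ge4/3$.

(ii) If $e_{\min}=e_{\max}=1$ and $\nu\le-0.82$, then $\Lambda^*>\lambda^*$. For $\beta=0$, moreover, $\Lambda^*/\lambda^*\to\infty$ as $\nu\to-1$.

*Proof. Reduction to a cell.* Suppose that some normalized cell has compliance at most $c<1$, with $\hat e=1$ in case (ii). Its insertion into a step design in $\mathscr D$ gives an admissible family. For $\beta=0$, Theorem 3.6 yields $\Lambda^*\ge\lambda^*/c$.

For $\beta>0$, choose $X_0>0$ with $X_0+4\beta X_0^{1/5}\le1/(2\lambda^*)$. In (2.5) we distinguish the moments with $\int M^2/(ea^2)<X_0$, to which we apply (2.7), from the others. This gives
$$\frac1{\lambda(ea^2/c)}\le\max\Big\{\frac1{2\lambda^*},\ \frac1{\lambda(ea^2)}-(1-c)X_0\Big\}.$$
Letting $\lambda(ea^2)\to\lambda^*$ through step designs, we again obtain $\Lambda^*>\lambda^*$.

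*The stress field.* Let a fraction $f$ of the period be occupied by a rib with $\hat a=A>1$ and $\hat e=E$, and let $\hat a=\hat e=1$ elsewhere. If this cell has compliance at most $c$, then after rescaling it is a normalized cell of compliance at most
$$c_{\rm n}=c\,(1-f+fE)(1-f+fA)^2.\tag{4.1}$$

With $r=|\eta|$, define the Airy function
$$\psi=\frac{\eta_1}8\times\begin{cases}(1-A^2)r^2+2A^2-2A,&r\le1,\\(r^2-A)^2/r^2,&1\le r^2\le A,\\0,&r^2\ge A.\end{cases}$$
It is of class $C^{1,1}$. Hence $\Xi=\operatorname{cof}\nabla^2\psi$ is bounded, symmetric and divergence free. Its trace is $(1-A^2)\eta_1$ in $\omega$ and $\eta_1$ in the annulus $1<r^2<A$. In the annulus, the squared norm of its trace-free part has angular mean $(r^2+A^4r^{-6})/8$.

Write $\langle\cdot\rangle=(4/\pi)\int_{\mathbb R^2}\cdot\,d\eta$, so that $\langle\eta_1^21_\omega\rangle=1$. Then
$$\langle\eta_1\operatorname{tr}\Xi\,1_\omega\rangle=1-A^2,\qquad\langle Q^*(\Xi)\rangle=\langle(\Delta\psi)^2\rangle=A^2(A^2-1),$$
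$$\langle Q^*(\Xi)1_{r>1}\rangle=\tfrac14(A^2-1)\big[3-\nu+(1+\nu)A^2\big].\tag{4.2}$$

Let $1_{\rm rib}(\xi)$ be the indicator function of the ribs, and let $H$ be periodic with zero mean and $H''=1_{\rm rib}-f$. For a number $b$ and a symmetric $2\times2$ field $\Psi\in C_c^\infty(\omega)$, set
$$\Sigma=\frac4\pi\begin{pmatrix}b\,1_{\rm rib}\,\Xi+H''\Psi&-H'\operatorname{div}\Psi\\-H'(\operatorname{div}\Psi)^T&\eta_11_\omega+H\operatorname{div}\operatorname{div}\Psi\end{pmatrix}.$$
This field vanishes outside the body, is divergence free, and satisfies (3.8) with $m=(1,0)$. Rotation and multiplication by a constant give all other $m$.

As the period tends to zero, so do $H$ and $H'$. We can therefore attain any compliance greater than
$$c=(1-f)\big\langle Q^*(\Sigma_0-f\Psi)\big\rangle+\frac fE\big\langle Q^*(\Sigma_0+b\,\Xi+(1-f)\Psi)\big\rangle,\tag{4.3}$$
where $\Sigma_0=\eta_11_\omega\,i_3\otimes i_3$. By density this remains true for every symmetric $\Psi\in L^2(\omega)$, extended by zero.

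*Thin ribs.* Take $\Psi=(s\eta_1I_2-b\,\Xi)1_\omega$. Then $c=1$ at $f=0$, and (4.2) gives
$$\frac{dc}{df}\Big|_{f=0}=-1+4\nu s+2\nu b(A^2-1)+\frac1E\Big[1-4\nu s+2(1-\nu)s^2+b^2\langle Q^*(\Xi)1_{r>1}\rangle\Big].$$
We minimize over $s$ and $b$ and use (4.1) to obtain
$$\frac{dc_{\rm n}}{df}\Big|_{f=0}=(1-\gamma)\frac{(E-1)^2}E+2(A-1)-\frac{4\nu^2E\,(A^2-1)}{3-\nu+(1+\nu)A^2}.\tag{4.4}$$
Whenever this is negative, $c_{\rm n}<1$ for small $f$.

The condition $7\nu^2-2\nu^3>1$ is equivalent to $4\nu^2/(1+\nu)>1-\gamma$. Under it, (4.4) becomes negative when first $A$ and then $E$ is taken large. For $E=1$ and $A=4$, (4.4) is negative if $10\nu^2>19+15\nu$, which holds for $\nu\le-0.82$. This proves both strict inequalities.

*The limit $\nu\to1/2$.* Take $\Psi=-f^{-1}\eta_1I_21_\omega$, $b=-(1-\nu)/(fA^2)$ and $E=E_0/f$. Let $f\to0$ and then $A\to\infty$. By (4.1)–(4.3),
$$c_{\rm n}\to(1+E_0)\Big[3(1-2\nu)+\frac{1-\nu^2}{E_0}\Big].$$
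The minimum over $E_0>0$ is $\big(\sqrt{3(1-2\nu)}+\sqrt{1-\nu^2}\big)^2$, which tends to $3/4$.

*The limit $\nu\to-1$.* Take $E=1$, $f=1/A$, $b=(1-f+fA^2)^{-1}$ and $\Psi=\frac{1-b}{2f}\eta_1I_21_\omega$. Both arguments of $Q^*$ in (4.3) then have trace $b\eta_1$ throughout their sections. Since $Q^*(\Sigma)\to(\operatorname{tr}\Sigma)^2$, we get $c\to b$ and $\lim c_{\rm n}\le4/A$. Here $A$ is arbitrarily large. ∎

We have $\sigma=1$ for the disc and $\sigma=12/5$ for the equilateral triangle. Substitution in Theorems 3.1 and 4.1 gives the following ranges. In the last column the design variables are free of pointwise bounds.

| Section | Problem | $\Lambda^*=\lambda^*$ | $\Lambda^*>\lambda^*$ |
|---|---|---|---|
| Disc | I | $-1/2\le\nu\le0.44$ | $\nu\le-0.82$ |
| Disc | II | $-0.32\le\nu\le1/3$ | $\nu\le-0.36$ or $\nu\ge0.402$ |
| Triangle | I | $-3/8\le\nu\le3/8$ | not studied |
| Triangle | II | $-0.22\le\nu\le0.22$ | not studied |

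Three points concerning circular columns deserve notice.

(1) For $0.402\le\nu\le0.44$, neither corrugation nor layering alone improves on rod theory, but stiff layers that project beyond the shaft do. The projecting part acts as a hoop which resists the lateral strain of the shaft.

(2) The contrast need not be extreme. For $\nu=0.49$, (4.4) is already negative with $E=10$ and $A=1.2$.

(3) The exact values of $\nu$ at which rod theory ceases to give the optimum are not determined here. In particular, Problem II remains open between $\nu=1/3$ and the positive threshold of Theorem 4.1(i), and Problem I remains open near $\nu=1/2$.

Finally we restore dimensions. A column of length $L$ and volume $V$, with $\int_0^LE\,dX=S$, has $\varepsilon^2=V/(|\omega|L^3)$. Under any of the conditions of Theorem 3.1, the total load $P$ that it can carry in the sense of Section 2 obeys the isoperimetric inequality
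$$P\le\big(\lambda^*+o(1)\big)\,\frac j{|\omega|^2}\,\frac{SV^2}{L^5}\qquad\text{as }V/L^3\to0.\tag{4.5}$$
The bound is uniform over all admissible designs, by Theorem 3.4, and its constant is the best possible.

For a rigidly clamped homogeneous column without thickness bounds under an end load, $\lambda^*=\pi^2/3$ by [5]. For solids of revolution (4.5) then reads
$$P\le(1+o(1))\,\frac{\pi EV^2}{12L^4}.$$
This classical value is thus the answer to Lagrange's problem for a clamped–free column in three-dimensional elasticity when $-1/2\le\nu\le0.44$, and it is exceeded when $\nu\le-0.82$.

## REFERENCES

1. S. Adali, Optimal shape and non-homogeneity of a non-uniformly compressed column. *Int. J. Solids Structures* **15**, 935 (1979).
2. J. L. Lagrange, Sur la figure des colonnes. *Miscellanea Taurinensia* **5**, 123 (1770–1773).
3. T. Clausen, Über die Form architektonischer Säulen. *Bull. Phys.-Math. Acad. St.-Pétersbourg* **9** (1851).
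4. J. B. Keller, The shape of the strongest column. *Arch. Rat. Mech. Anal.* **5**, 275 (1960).
5. I. Tadjbakhsh and J. B. Keller, Strongest columns and isoperimetric inequalities for eigenvalues. *J. Appl. Mech.* **29**, 159 (1962).
6. E. R. Barnes, The shape of the strongest column and some related extremal eigenvalue problems. *Quart. Appl. Math.* **34**, 393 (1977).
7. S. J. Cox and M. L. Overton, On the optimal design of columns against buckling. *SIAM J. Math. Anal.* **23**, 287 (1992).
8. P. Hornung, M. Rumpf and S. Simon, Material optimization for nonlinearly elastic planar beams. arXiv:1604.02267 (2016).
9. P. Dondl, A. Maione and S. Wolff-Vorbeck, Phase field model for multi-material shape optimization of inextensible rods. arXiv:2209.04538 (2022).
10. M. G. Mora and S. Müller, Derivation of the nonlinear bending-torsion theory for inextensible rods by Γ-convergence. *Calc. Var.* **18**, 287 (2003).
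11. S. Neukamm, Rigorous derivation of a homogenized bending-torsion theory for inextensible rods from three-dimensional elasticity. *Arch. Rat. Mech. Anal.* **206**, 645 (2012).
12. M. Marohnić and I. Velčić, General homogenization of bending-torsion theory for inextensible rods from 3D elasticity. arXiv:1402.4514 (2014).
13. K.-T. Cheng and N. Olhoff, An investigation concerning optimal design of solid elastic plates. *Int. J. Solids Structures* **17**, 305 (1981).
14. R. V. Kohn and M. Vogelius, A new model for thin plates with rapidly varying thickness. *Int. J. Solids Structures* **20**, 333 (1984).
15. A. N. Gent and P. B. Lindley, The compression of bonded rubber blocks. *Proc. Instn Mech. Engrs* **173**, 111 (1959).
16. B. Liu, X. Feng and S.-M. Zhang, The effective Young's modulus of composites beyond the Voigt estimation due to the Poisson effect. *Compos. Sci. Technol.* **69**, 2198 (2009).
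17. M. Lecumberry and S. Müller, Stability of slender bodies under compression and validity of the von Kármán theory. *Arch. Rat. Mech. Anal.* **193**, 255 (2009).
18. G. Friesecke, R. D. James and S. Müller, A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* **55**, 1461 (2002).
19. G. Friesecke, R. D. James and S. Müller, A hierarchy of plate models derived from nonlinear elasticity by Gamma-convergence. *Arch. Rat. Mech. Anal.* **180**, 183 (2006).
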